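# Policy Iteration is not polynomial even if almost all of its switches may be omitted

Claude

*Autonomous unpublished manuscript*

***Abstract*— Greedy Policy Iteration (PI) switches every improvable state at every step, and it may need exponentially many steps on discounted Markov Decision Processes (MDPs). Hollanders, Delvenne and Jungers observed that this behavior seems to vanish from their example when a single switch is left out at each step. We ask how much can be gained by leaving out many switches, chosen with full knowledge of the future.**

We show that this never yields a polynomial bound. For every $c>0$, there are discounted MDPs of size polynomial in $m$ on which *every* run that switches at least $i^c$ of the $i$ improvable states to their greedy actions at each step has at least $2^{m-1}$ steps.

## I. Introduction

Policy Iteration (PI) solves a Markov Decision Process (MDP) by repeatedly evaluating a policy and moving each improvable state to its most appealing action. It is strongly polynomial for any fixed discount factor [14]. Without discount, Fearnley [4] showed that it can take exponentially many steps, building on work of Friedmann [6]. Hollanders, Delvenne and Jungers [8] transferred this bound to discounted MDPs by a perturbation argument. Superpolynomial bounds have since been obtained under perturbations of the data [1], and exponential ones for deterministic MDPs with two actions per state [15].

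These examples depend on precise timing. At the end of [8], the authors run PI on their example while skipping one random switch per step, and the number of iterations appears to become polynomial. Skipping switches can also provably help: on deterministic MDPs, Qiao et al. [13] obtain a strongly polynomial algorithm by vetoing certain switches of PI.

This suggests giving the choice of the skipped switches to an all-knowing scheduler. Suppose that it may veto one switch per step, or half of them, or 99% of them. Does a short run then always exist?

In this work, we show that the answer is negative, even if the scheduler only has to keep $i^c$ of the $i$ available switches, for an arbitrarily small constant $c>0$. The lower bound is $2^{\Omega(\mathrm{size}^{\gamma})}$, where $\gamma>0$ depends only on $c$. One family of MDPs thus defeats the variant of [8], the random variant of Mansour and Singh [10] with greedy actions, and every rule that keeps a constant fraction of the greedy switches.

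The closest earlier results concern either particular randomized rules [7], or classes of single-switch rules: combinations of three classical rules [3], and rules that only see certain rankings of the improving actions [2]. We restrict neither the information, the memory nor the computing power of the rule. Our result is therefore a lower bound on a distance between policies. Some restriction on the steps is unavoidable for such a bound, because an optimal policy can always be reached by at most one improving switch per state [7].

Several ingredients are borrowed. Long chains of small improvements go back to the deceleration lane of [6]. Small probabilities are used to control the order of switches in [3], [5], and circuits are embedded in MDPs in [5]. Building a reliable gate from unreliable parts is an idea of Moore and Shannon [11]. Our recycling of finitely many names is inspired by bounded time-stamps [9]. The final passage to a discount factor follows the approach of [8].

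Section II defines the runs that we consider, and Section III describes the example. Section IV determines the greedy switches at a single policy. Section V follows an arbitrary run and proves the main result.

## II. Definitions and preliminaries

### A. Markov Decision Processes

An MDP has $N$ states and an additional reward-free absorbing state $\tau$. An action $u$ of state $s$ has a reward $r^u_s$ and transition probabilities $P^u_{s,s'}$. A policy $\pi$ selects one action per state. Given a discount factor $\lambda\in(0,1]$, its value $x^\pi$ solves $(I-\lambda P^\pi)x^\pi=r^\pi$, where $\tau$ is left out. We use $\lambda=1$ (total reward) only when $\tau$ is reachable from every state under every policy.

The *appeal* of an action is
$$a^\pi_{s\to u}=r^u_s+\lambda\sum_{s'}P^u_{s,s'}x^\pi_{s'},$$
and its *gain* is $a^\pi_{s\to u}-x^\pi_s$. A state is *improvable* if it has an action of positive gain, and $I^\pi$ is the set of improvable states. An action of largest gain at a state is *greedy*. A policy is optimal if and only if $I^\pi$ is empty [12].

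### B. Dense Policy Iteration

Fix $c\in(0,1]$. A *dense run* is any sequence of policies that Algorithm 1 can produce. *Step* $k$ leads from *time* $k$ to time $k+1$. For $c=1$ we recover greedy PI.

**Algorithm 1** $c$-dense Policy Iteration

**Require:** A policy $\pi_0$, $k=0$.

1. **while** $I^{\pi_k}\neq\emptyset$ **do**
2. &emsp;Choose any $S\subseteq I^{\pi_k}$ with $|S|\ge|I^{\pi_k}|^c$.
3. &emsp;Obtain $\pi_{k+1}$ by switching each state of $S$ to a greedy action.
4. &emsp;$k\leftarrow k+1$.
5. **end while**

### C. A small parameter

Until Section V-C, we take $\lambda=1$ and let the data be polynomials in a parameter $t>0$. Inequalities are meant for all sufficiently small $t$. The symbols $O,o,\Omega,\Theta$ refer to $t\to0$, with all integer parameters fixed. The *principal part* $\langle f\rangle$ of a rational function $f$ is the polynomial in $1/t$ such that $f-\langle f\rangle=o(1)$.

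## III. A hard example for dense Policy Iteration

The example is a counter. Its digits are not tied to fixed states, which the scheduler could freeze. Instead, any member of a large pool of *workers* can store any digit, and it announces the digit through the order of magnitude of its value.

Workers are always improvable. They are kept busy along lanes of tiny improvements, and a new lane comes into use whenever the counter changes. The scheduler could leave a worker at the end of a lane and wait for that lane to return, so a *supervisor* prevents lanes from being reused too early. The necessary tests are made by gates that have too many states to be stalled.

### A. Building blocks

A reference state $o$ has a single reward-free action. It leads to each of the $N$ states with probability $1/(2N)$, and to $\tau$ otherwise. Every other state $s$ has a *scale* $\gamma_s$, which is a power of $t$. Its *signal* is $y_s=(x_s-x_o)/\gamma_s$.

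*Property 1 (Affine actions):* Let $f=\beta+\sum_{s'\ne o}\beta_{s'}y_{s'}$. Assume that $\gamma_s\beta$ is a polynomial in $t$, and that each $\alpha_{s'}=\gamma_s\beta_{s'}/\gamma_{s'}$ is a polynomial vanishing at $0$. Let $\sigma$ be a nonnegative power of $t$. Then $s$ can be given an action whose gain is $\sigma\gamma_s(f-y_s)$ under every policy.

*Proof:* The reward is $\sigma\gamma_s\beta$. With probability $1-\sigma$, the action stays at $s$. Otherwise it follows the distribution of $o$, modified by adding $\alpha_{s'}$ at each $s'\neq o$ and subtracting $\sum\alpha_{s'}$ at $o$. Its appeal is $(1-\sigma)x_s+\sigma(x_o+\gamma_sf)$. ∎

We call $f$ the *form* and $\sigma$ the *rate* of the action. When the action is in use, $y_s=f$.

Let $\delta$ be a positive power of $t$. A *gate* with *input* form $g$, odd size $r$ and *delay* $\ell\ge1$ consists of states $z_0,\dots,z_{r+2}$ of a common scale. The state $z_{r+2}$ has a single action, of form $g$ and rate $1$. Put $z_{-1}=o$. For $0\le i\le r+1$, an action $(q,\omega)$ of $z_i$ is reward-free. It leads to $z_{i-1}$ with probability $q$, to $z_{i+1}$ with probability $\omega q$, and to $z_i$ otherwise.

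- The only action of $z_0$ is $(\delta^{r+2},\delta^{-r-1})$.
- The only action of $z_{r+1}$ is $(\delta,\delta^{r+1})$.
- The *voters* $z_1,\dots,z_r$ have one action $(\delta^{3v+3},\omega_v)$ for each *vote* $v\in\{0,\dots,\ell\}$, where $\omega_v=(v+1)\delta$ for $v<\ell$ and $\omega_\ell=1/\delta$.

The gate is *open* if a majority of its voters vote $\ell$, and *closed* otherwise. Its *output* is the signal of $z_0$.

*Property 2 (Gates):* The output is $\kappa g$, where $\kappa$ depends only on the votes. We have $\kappa=1-O(\delta)$ if the gate is open and $\kappa=O(\delta)$ if it is closed. If $g>0$, the improvable voters are those with $v<\ell$, and their greedy vote is $v+1$. If $g<0$, they are those with $v>0$, and their greedy vote is $0$.

*Proof:* Let $\Delta_i=x_{z_i}-x_{z_{i-1}}$, and let $\omega(i)$ be the ratio in use at $z_i$. The value equations read $\omega(i)\Delta_{i+1}=\Delta_i$, so all $\Delta_i$ have the sign of $g$. They also give $\Delta_i=O(\delta)\Delta_0$ for $1\le i\le r+1$, and $\Delta_{r+2}=\Delta_0/\Pi$ with $\Pi=\omega(1)\cdots\omega(r)$. Hence
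$$\kappa=\frac1{1+O(\delta)+1/\Pi},$$
where $\Pi=\Omega(1/\delta)$ for an open gate and $\Pi=O(\delta)$ for a closed one.

The gain of changing vote $v$ to $v'$ at $z_i$ is $\delta^{3v'+3}(\omega_{v'}-\omega_v)\Delta_{i+1}$. The $\omega_v$ increase with $v$, and their differences are $\Omega(\delta)$ and $O(1/\delta)$. So the smallest improving vote is the unique greedy one. ∎

### B. Stacks

Let $K=\lceil3/c\rceil+1$, $m\ge K+1$ and $M=m^{K-1}$. The workers are $w=1,\dots,M$.

A *symbol* is a pair $(j,w)$ of a *level* $j\in\{1,\dots,m\}$ and a worker, or one of the $K$ *blanks* $(j,0)$ with $-K<j\le0$. Symbols are ordered lexicographically. A *word* is a sequence of symbols with strictly increasing levels.

A *name* is a word of length $K$. We number the names $0,\dots,R$ in nondecreasing order of their last symbols, and identify them with their numbers. Name $0$ consists of the blanks. Any other name ends with some $(j,w)$; it has level $j$ and is *owned* by $w$.

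A *label* is a pair $(\mu,\nu)$ formed by the first $K$ and the last $K$ symbols of a word of length $K+1$. Thus $\mu<\nu$. We say that the label is *named* $\nu$, and it shares the level and the owner of $\nu$.

The counter is described by a *stack* $C$, that is, a word beginning with the $K$ blanks. We write $\nu\in C$ if $\nu$ appears consecutively in $C$. The largest such name is the *top*. Define
$$\chi_C(\mu,\nu)=\mathbf 1_{\mu\in C}-\#\{\rho\in C:\mu<\rho<\nu\}.$$
A label is *valid* for $C$ if $\chi_C=1$, that is, if $\mu$ is the largest name of $C$ below $\nu$. Hence at most one label of each name is valid.

If $(\mu,\nu)$ is valid and $\nu\notin C$, we can *push* $\nu$: we cut $C$ after $\mu$ and append the last symbol of $\nu$. The names of the resulting stack $C[\nu]$ are $\nu$ and the names of $C$ below $\nu$. The next property follows directly.

*Property 3 (Labels):*

- (a) A label $(\mu,\rho)$ with $\rho\le\nu$ is valid for $C[\nu]$ if and only if it is valid for $C$.
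- (b) A label $(\mu,\rho)$ with $\rho>\nu$ is valid for $C[\nu]$ if and only if $\mu=\nu$. If it is valid for $C$, then $\chi_{C[\nu]}(\mu,\rho)=0$.
- (c) If level $j$ does not occur in $C$, every worker owns a valid label of level $j$.

A *record* of a worker consists of a *tag*, which is any name, and of at most one of its own labels. A worker without a label is *idle*. A record makes one *reference* to its tag and, if it has a label $(\mu,\nu)$, one reference to $\mu$.

Given a record for every worker, a name $\nu$ is *crowded* if, for some $i\in\{1,\dots,K\}$, at least $m^{K-i}$ references are to names that begin with the last $i$ symbols of $\nu$. Taking $i=K$ shows that nobody refers to a name that is not crowded. A worker is *blocked* if it owns a valid label whose name is crowded.

### C. The example

Set
$$V_\nu=t^{3\nu},\qquad W=t^{3(R+1)},\qquad\delta=W^3,\qquad A=(R+1)8^{R+1}.$$
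Number the records $b$ of each worker by distinct integers $n_b\in\{1,\dots,Z\}$, where $Z$ is the number of records of a worker.

*Example 1:* The states are $o$, the $M$ workers, which have scale $1$, and the states of the gates below.

**Guards and detectors.** Each name $\nu\geq1$, with owner $w$, has two gates.

| Gate | Input | Output | Scale |
|---|---|---|---|
| guard | $y_w/V_\nu-2A$ | $Y_\nu$ | $tV_\nu$ |
| detector | $y_w/V_\nu-1-2Y_\nu$ | $D_\nu$ | $t^2V_\nu$ |

Put $D_0=A$. For a record $b$ with label $(\mu,\nu)$ and tag $e$, define
$$h_{\mu\nu}=D_\mu-\sum_{\mu<\rho<\nu}D_\rho-8^\nu,\qquad F_b=V_\nu h_{\mu\nu}+W\big(Z(e+1)D_e+n_b\big).\tag{1}$$
For an idle record, the term $V_\nu h_{\mu\nu}$ is omitted.

**Supervisor.** For a form $z$, let $[z]$ be the output of a gate with input $2z-\frac12$ minus the output of a gate with input $2z-\frac32$. The supervisor has four layers of such pairs, and layer $j$ has scale $t^jW$.

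1. For each worker $w$ and each of its records $b$, it forms $Q_{w,b}=1-[(y_w-F_b)/W]-[(F_b-y_w)/W]$. For each label, it forms $[h_{\mu\nu}]$.
2. For each name $\nu$ and $1\le i\le K$, it forms $X_{\nu,i}=[\sum_{w,b}n_{b,\nu,i}Q_{w,b}-m^{K-i}+1]$. Here $n_{b,\nu,i}$ counts the references of $b$ to names beginning with the last $i$ symbols of $\nu$.
3. For each label and each $i$, it forms $\big[[h_{\mu\nu}]+X_{\nu,i}-1\big]$.
4. For each worker $w$, it forms $B_w=[z]$, where $z$ is the sum of the quantities of layer 3 over all $i$ and all labels of $w$.

**Workers.** An action of a worker specifies a record $b$ and a *position* $p$. For an idle record it also specifies a *lane*.

| Record | Form | Positions |
|---|---|---|
| with a label | $F_b+pW^4$ | $0\le p\le L$ |
| idle, lane *go* | $F_b+pW^4$ | $0\le p\le L_0$ |
| idle, lane *wait* | $F_b+W^3(4B_w-1)+pW^4$ | $0\le p\le L$ |

The *group* of the action is $\Gamma=0$ if it is idle, and $\Gamma=R+1-\nu$ if its label is named $\nu$. Its rate is $W^{5(\Gamma(L+1)+p)}$.

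**Sizes.** Guards and supervisor gates are called *fast*. They have size $r_1$ and delay $1$, and $G$ denotes their number. Detectors have size $r_2$ and delay $\ell^*$. We take the smallest odd $r_2$, and then $r_1$, such that
$$(r_2/2)^c>M,\qquad(r_1/2)^c>M+Rr_2,\tag{2}$$
and we set
$$H=(2M+R+1)(G+1)^3,\qquad\Phi=HGr_1,\qquad\ell^*=(M+1)\Phi+1,$$
$$\Psi=\Phi+HRr_2\ell^*,\qquad L_0=\Psi+1,\qquad L=(\Psi+2M+1)\big(M(L_0+1)+1\big).$$

**Starting policy.** In $\pi_0$, every worker is idle, with tag $0$, at position $0$ of lane *go*. All voters of guards and detectors vote $0$. Then, layer by layer, the voters of each supervisor gate vote $1$ if its input is positive and $0$ otherwise. Lemma 2 below shows that this is well defined.

The scales make every form satisfy the hypothesis of Property 1. For instance, the term $V_\nu D_\rho$ with $1\le\rho<\nu$ gives $\alpha=t^{3(\nu-\rho)-2}$. Under every policy, $\tau$ is reachable from every state. For fixed $c$, the numbers of states and actions, the degrees in $t$ and the bit lengths of the coefficients are all polynomial in $m$.

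## IV. Greedy switches at a consistent policy

We say that a policy is *consistent* with a stack $C$ if the following conditions hold.

- **(C1)** For every nonzero $\nu\in C$, the detector is open, the guard is closed, and the owner holds the valid label named $\nu$.
- **(C2)** For every $\nu\notin C$ whose detector is open, the guard is closed, and the owner is idle or holds a label $(\mu,\nu)$ with $\chi_C(\mu,\nu)=0$.

Throughout this section, the policy is consistent with $C$. Nothing is assumed about the votes in the supervisor.

We define integers $d_\nu$ and $\tilde h_{\mu\nu}$ by induction on $\nu$. Let $d_0=A$, and let $\tilde h_{\mu\nu}$ be given by (1) with $d$ in place of $D$. If detector $\nu$ is closed, set $d_\nu=0$. If it is open, set $d_\nu=-1$ when the owner is idle, and $d_\nu=\tilde h_{\mu\nu}-1$ when the owner holds $(\mu,\nu)$. These integers depend only on the records and on which detectors are open. Let $\tilde F_b$ be given by (1) with $d,\tilde h$ in place of $D,h$.

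*Lemma 1:* We have $D_\nu=d_\nu+o(1)$ and $F_b=\tilde F_b+o(W)$. A worker with record $b$ has $y_w=\tilde F_b+o(W)$. Moreover, $2\le\tilde h_{\mu\nu}\le A$ for valid labels and $\tilde h_{\mu\nu}\le-1$ for the others. The top of $C$ is the unique maximizer of $(e+1)d_e$.

*Proof:* Fix the votes. The gates form an acyclic network fed by the vector $y$ of the workers' signals, so their inputs and outputs are affine functions of $y$. The coefficients are $O(1/V_\nu)$ for the guard and detector of $\nu$, and $O(1/W)$ for the supervisor. Hence the form of every worker action is affine in $y$, with linear coefficients $O(t)$.

Let $\tilde y_w=V_\nu\tilde h_{\mu\nu}$ if $w$ holds $(\mu,\nu)$, and $\tilde y_w=0$ if $w$ is idle. By consistency and Property 2, $D_\nu(\tilde y)=d_\nu+O(\delta/V_\nu)=d_\nu+o(W)$. The lane and position terms at $\tilde y$ are $O(W^2)$. So the vector $f$ of the forms in use satisfies $f(\tilde y)=\tilde y+O(W)$. Since $y=f(y)$ and the linear part of $f$ is $O(t)$, we get $y=\tilde y+O(W)$. Replacing $\tilde y$ by $y$ changes $D_\nu$ by $O(W/V_\nu)=o(1)$ and each worker form by $O(tW)$. This proves the three estimates.

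Next we show by induction that
$$|d_\nu-A\,\mathbf 1_{\nu\in C}|\le2\cdot8^\nu.\tag{3}$$
If (3) holds below $\nu$, then
$$|\tilde h_{\mu\nu}-A\chi_C(\mu,\nu)+8^\nu|\le\sum_{1\le\rho<\nu}2\cdot8^\rho<\tfrac27\,8^\nu.$$
Together with (C1) and (C2), this gives (3) for $\nu$. It also gives the stated bounds on $\tilde h$.

Let $e^*$ be the top. By (3), the quantity $(e+1)d_e$ is at least $(e^*+1)(A-2\cdot8^R)$ at $e^*$. It is at most $e^*(A+2\cdot8^R)$ at the other names of $C$, and at most $2(R+1)8^R$ outside $C$. By the choice of $A$, the first bound exceeds the other two. ∎

Call a gate *correct* if it is open exactly when its input is positive.

*Lemma 2:* The input of every gate has a nonzero principal part. This part is determined by the records, by which detectors are open, and by the status (open or closed) of the gate's guard if it is a detector, or of the earlier layers if it belongs to the supervisor. Furthermore:

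- (a) Suppose that the owner of $\nu$ is idle or holds a label named $\nu$. Then guard $\nu$ has a negative input. If this guard is closed, detector $\nu$ has a positive input exactly when the owner holds a valid label.
- (b) If guard $\nu$ is correct and the owner holds no valid label named $\nu$, detector $\nu$ has a negative input.
- (c) If all supervisor gates are correct, $\langle B_w\rangle$ is $1$ if $w$ is blocked and $0$ otherwise.

*Proof:* All inputs are $O(1/W)$, and $\delta/W=o(1)$. So the output of an open gate has the same principal part as its input, and that of a closed gate has principal part $0$.

Let $w$ own $\nu$ and put $\zeta=\langle y_w/V_\nu\rangle$. By Lemma 1, $\zeta=0$ if $w$ is idle or holds a larger name, $\zeta=\tilde h_{\mu\nu}$ if $w$ holds $(\mu,\nu)$, and $\zeta$ is unbounded if $w$ holds a smaller name. The guard's input has principal part $\zeta-2A$. The detector's input has principal part $\zeta-1$ if the guard is closed, and $4A-1-\zeta$ if it is open. None of these vanishes, and (a) and (b) follow.

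For two distinct records of a worker, $(\tilde F_b-\tilde F_{b'})/W$ lies in $\mathbb Z[1/t]$. It is nonzero, because its constant coefficient is $n_b-n_{b'}$ modulo $Z$. By induction on the layers, all principal parts in the supervisor lie in $\frac12\mathbb Z[1/t]$. Those of the inputs $2z-\frac12$ and $2z-\frac32$ therefore have a non-integer constant coefficient, and are nonzero.

If both gates of $[z]$ are correct, then $\langle[z]\rangle$ is $1$ when $\langle z\rangle\ge1$ and $0$ when $\langle z\rangle\le0$. So layer 1 indicates the records in use and the valid labels, and layers 2 to 4 evaluate the definition of a blocked worker. ∎

In particular $\langle4B_w-1\rangle\ne0$. The *preferred lane* of $w$ is *wait* if this quantity is positive, and *go* otherwise. To *advance* is to increase the position by one and change nothing else.

*Theorem 1:* Suppose that $C$ has no symbol of level $1$ and that no worker is at position $L$. Then every worker is improvable, and its unique greedy switch is as follows.

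- (a) A worker with an invalid label, or an idle worker whose tag is not the top, becomes idle with the top as tag, at position $0$ of its preferred lane.
- (b) A worker with a valid label keeps it. It advances if its tag is the top. Otherwise it takes the top as tag, at position $0$.
- (c) An idle worker whose tag is the top moves to position $0$ of its preferred lane if it is in the other lane. Otherwise it advances, unless it is at position $L_0$ of lane *go*. In that case it *commits*: it takes its valid label of largest name, with the top as tag, at position $0$.

*Proof:* The forms of a worker are $O(1)$. Two forms with different records differ by $\Omega(W)$. Two forms with the same record and different lanes differ by $\Omega(W^3)$ and $O(W^2)$. Two forms that differ only in position differ by $\Theta(W^4)$. Distinct rates differ by a factor of at least $W^{-5}$. So the greedy action has the lexicographically first pair (group, position) that contains an improving action, and has the largest form for that pair.

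By Lemma 1, a form with a label named $\nu$ has order exactly $V_\nu$, and it is positive if and only if the label is valid. Idle forms are $O(W)$. For a fixed label, or no label, the top is the best tag.

In case (a), the best action of group $0$ and position $0$ is thus improving. In case (b), all earlier groups have forms $o(V_\nu)$ and are not improving, and the best record of the current group is the current label with the top as tag. In case (c), group $0$ has an improving action unless the worker is at the end of its preferred lane, which must then be *go*. The first improving group is then that of its valid label of largest name. Such a label exists by Property 3(c). ∎

## V. Dense runs on the example

We now fix a dense run from $\pi_0$ and attach a stack $C_k$ to each time. The argument has three parts:

1. we bound the number of steps during which the stack can stay unchanged;
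2. we deduce that the policy remains consistent with the stack;
3. we count the stacks, and give numerical values to $t$ and $\lambda$.

The stack $C_0$ consists of the blanks. A name $\nu\notin C_k$ is *pending* at time $k$ if its owner holds a valid label named $\nu$. If no detector opens at step $k$, we set $C_{k+1}=C_k$. Otherwise we push the smallest name whose detector opens; we will show that this name is pending. A *phase* is a maximal interval of times with a constant stack, together with the steps leaving from those times.

Time $k$ is *regular* if:

- **(R1)** $\pi_k$ is consistent with $C_k$, and no worker is at position $L$;
- **(R2)** if detectors opened at step $k-1$, their names were pending at time $k-1$, and the top of $C_k$ is not crowded at time $k$.

Time $0$ is regular. **In Sections V-A and V-B, we assume that times $0,\dots,k$ are regular and that their stacks have no symbol of level $1$.** Lemmas 3 to 6 concern times and steps up to $k$.

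A gate is *late* if at least half of its voters are improvable. A gate that is not late is correct. A time is *calm* if no gate is late; time $0$ is calm. By Lemma 2(a) and (C2),
$$\text{at a calm time, no name is pending and only names of the stack have open detectors.}\tag{4}$$

### A. The length of a phase

*Lemma 3:* A step switches some voter if a gate is late, and some voter of a fast gate if a fast gate is late. In a phase, at most $\Psi$ steps switch a voter, and at most $\Phi$ steps switch a voter of a fast gate.

*Proof:* If a fast gate is late, at least $(r_1/2)^c$ states are switched. By (2), this exceeds the total number of workers and detector voters. If a detector is late, (2) shows that more than $M$ states are switched. This proves the first claim.

By Theorem 1, a worker changes its record at most twice in a phase: once to adopt the top as tag, and once to commit. A detector closes at most once. So the phase splits into at most $2M+R+1$ intervals with constant records and constant open detectors.

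In such an interval, Lemma 2 shows that the inputs of the guards and of layer 1 have constant signs. Each of these gates then changes status at most once. Cutting at these changes gives at most $G+1$ pieces, in which the inputs of the detectors and of layer 2 also have constant signs. We cut twice more, for layers 3 and 4. The phase is now split into at most $H$ pieces in which all inputs have constant signs. In each piece, a voter of a gate with delay $\ell$ is switched at most $\ell$ times. ∎

*Lemma 4:* If $w$ commits at step $k_1$, there is a calm time $k_0\le k_1$ in the same phase such that $w$ is not blocked at time $k_0$ and is idle from $k_0$ to $k_1$.

*Proof:* At the start of the first phase, all positions are $0$. At the start of any other phase, (R2) shows that no worker has the top as tag. By Theorem 1, any change of record or lane resets the position to $0$. So the last $L_0$ switches of $w$ before it commits are advances in lane *go*, all made in this phase. As $L_0>\Psi$, one of them is made at a calm time. Lane *go* is preferred at that time, so $w$ is not blocked, by Lemma 2(c). ∎

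The next lemma is the reason for using names of length $K$.

*Lemma 5:* At any time, fewer than $Km^2$ of the workers that own no name of the stack are blocked.

*Proof:* Fix a name $\mu$ of the current stack $C$ and $i\in\{1,\dots,K\}$. Let $\eta$ consist of the last $i-1$ symbols of $\mu$. Let $\Sigma$ be the set of last symbols of the names $\nu\notin C$ such that $(\mu,\nu)$ is a valid label. We claim that fewer than $m^{K-i+1}$ references are to names that begin with $\eta$ followed by a symbol of $\Sigma$.

For $i=1$, this holds because there are at most $2M<m^K$ references. Let $i\ge2$. Just after $\mu$ was last pushed, it was not crowded, so fewer than $m^{K-i+1}$ references began with $\eta$. If $\mu=0$, none did at time $0$.

Every reference created since then is to a name of the stack at the time of its creation. While $\mu$ stays in the stack, the symbol following it can only be created or replaced by a smaller one. If such a symbol currently exists, every symbol of $\Sigma$ is smaller still. So no symbol of $\Sigma$ has followed $\mu$ during this period, and the claim follows.

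Consequently, fewer than $m$ symbols of $\Sigma$ give a name that is crowded because of the index $i$. There are at most $m$ choices of $\mu$ and $K$ choices of $i$. ∎

*Lemma 6:* A phase has fewer than $L$ steps.

*Proof:* Call a step *plain* if it switches no voter and changes no record. A phase has at most $\Psi+2M$ other steps.

A plain step leaves from a calm time, and it switches at least $M^c\ge m^3>m+Km^2$ workers. By Lemma 5, one of them is not blocked and owns no name of the stack. By (4), it has no valid label. Since its record does not change, it is idle with the top as tag, and it does not commit. Its preferred lane is *go* by Lemma 2(c), so it enters that lane or advances in it.

During consecutive plain steps, the set of blocked workers is constant. Each worker can then make at most $L_0+1$ such moves. So at most $M(L_0+1)$ plain steps are consecutive, and the bound follows from the definition of $L$. ∎

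### B. Regularity is preserved

*Theorem 2:* Time $k+1$ is regular. If a name $\nu$ is pushed at step $k$, then $C_{k+1}=C^\circ[\nu]$, where $C^\circ$ is the stack under which the owner of $\nu$ committed to its label.

*Proof:* Let $k^\circ\le k$ be the last calm time, and let $C^\circ=C_{k^\circ}$.

*The history since $k^\circ$.* By Lemma 4, a worker that commits in steps $k^\circ,\dots,k$ does so in the phase of $k^\circ$, and has been idle since $k^\circ$. In particular it commits only once. Call the names taken in these commits *new*. There are at most $M$ of them, they lie outside $C^\circ$, and their labels are valid for $C^\circ$.

By Property 3, an invalid label $(\mu,\rho)$ can only become valid when $\mu$ is pushed. By (R2), this does not happen while a worker holds the label. Also, the label of a name that leaves the stack becomes invalid. With (4), this shows that every name pending at a time in $[k^\circ,k]$ is new.

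If the stack is $C^\circ[\nu]$, Property 3(b) shows that a pending new name $\nu'$ is smaller than $\nu$, and pushing it gives $C^\circ[\nu']$. So the names pushed since $k^\circ$ are new and decreasing. In particular, $[k^\circ,k]$ meets at most $M+1$ phases.

Call a name *live* if it is new or is a nonzero name of $C^\circ$. From time $k^\circ$ to time $k+1$, the owner of a live name $\nu$ is idle or holds the label named $\nu$ that is valid for $C^\circ$. By Lemma 2(a), guard $\nu$ is closed at time $k^\circ$ and stays closed up to time $k+1$.

*Only pending names open.* Let $\nu\ne0$ not be live. Its owner holds no valid label named $\nu$ during $[k^\circ,k]$. By Lemma 2(b), detector $\nu$ has a negative input at time $k^\circ$, so a majority of its voters then vote $0$. Afterwards its input is positive only when its guard is late. By Lemma 3, this happens at most $(M+1)\Phi<\ell^*$ times. None of these voters can reach the vote $\ell^*$, so the detector stays closed up to time $k+1$.

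A detector that opens at step $k$ is therefore live, and its input is positive at time $k$. By Lemma 2(a), its owner holds a valid label of that name. By (C1), the name is not in $C_k$. Hence it is pending. It follows that $C_{k+1}$ is well defined, and equals either $C^\circ$ or $C^\circ[\nu]$, where $\nu$ is the last name pushed.

*Condition (R1).* A nonzero name of $C_{k+1}$ is live, and at time $k$ it is in the stack or pending. Its owner keeps its label by Theorem 1(b), and the label stays valid by Property 3(a). Its detector has just opened, or was open with a positive input. This gives (C1).

Let $\rho\notin C_{k+1}$ have an open detector at time $k+1$. Then $\rho$ is live. Either it was removed from $C^\circ$ by a push, or its detector opened after $k^\circ$, at which step a name at most $\rho$ was pushed. In both cases $C_{k+1}=C^\circ[\nu]$ with $\nu<\rho$. Property 3(b) then gives (C2).

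A worker that reaches position $L$ must have advanced $L$ times in one phase, by the argument of Lemma 4. Lemma 6 excludes this.

*The new top is not crowded.* Let $\nu$ be pushed at step $k$, let $w$ be its owner, and let $k_0$ be given by Lemma 4 for its commit. At time $k_0$, the label is valid and $w$ is not blocked, so $\nu$ is not crowded.

From $k_0$ to $k$, the worker $w$ is idle or holds this label, and $\nu$ is not in the stack. By (C1), no symbol of $w$ occurs in $C_{k_0},\dots,C_k$. The references created in steps $k_0,\dots,k$ are to names of these stacks, so they do not contain the last symbol of $\nu$. Hence $\nu$ is still not crowded at time $k+1$. ∎

### C. Main result

*Theorem 3 (Main Theorem):* For every $c\in(0,1]$ and every $m\ge\lceil3/c\rceil+2$, there is a discounted MDP with rational data and a starting policy such that every $c$-dense run has at least $2^{m-1}$ steps. More precisely, any policy reached in fewer steps has at least $m^3$ improvable states. For fixed $c$, the encoding length of the MDP, including the discount factor, is polynomial in $m$.

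*Proof:* We first treat Example 1 with $\lambda=1$ and $t\to0$. Let the *weight* of a stack be the sum of $2^{m-j}$ over the levels $j\ge1$ occurring in it.

Suppose that a worker commits to a name $\nu$ of level $j$ under the stack $C^\circ$. It takes its valid label of largest name. By Property 3(c), all levels $j+1,\dots,m$ therefore occur in $C^\circ$. So the weight of $C^\circ[\nu]$ exceeds that of $C^\circ$ by at most
$$2^{m-j}-\sum_{j<j'\le m}2^{m-j'}=1.$$
A stack containing level $1$ has weight at least $2^{m-1}$. By induction with Theorem 2, every time $k<2^{m-1}$ is regular, and $C_k$ has weight at most $k$ and no symbol of level $1$. By Theorem 1, all $M\ge m^3$ workers are improvable at these times. The proofs of Property 2 and Theorem 1 also show that there are no ties at these times: greedy actions are unique, and only the actions in use have zero gain.

We now choose $t$ and $\lambda$. The data are polynomials in $t$ with coefficients in $\frac1{2N}\mathbb Z$. For a policy $\pi$ and two actions $u,u'$ of a state $s$, Cramer's rule shows that
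$$q(t,\lambda)=(2N)^{N+1}\det(I-\lambda P^\pi)\,\big(a^\pi_{s\to u}-a^\pi_{s\to u'}\big)$$
is a polynomial with integer coefficients, of degree at most $N$ in $\lambda$. The determinant is positive. Expanding the determinants gives an integer $E$, polynomial in $m$, such that every $q$ has degree less than $E$ in $t$ and coefficients whose absolute values sum to less than $2^E$. We take $E$ large enough that the same holds for $2N$ times each transition probability.

Set $\lambda=1-t^E$. If $q(t,1)$ is not the zero polynomial, then $q(t,1-t^E)$ has the same term of lowest degree. The absolute values of its coefficients sum to less than $2^{E+N}$. So that term determines its sign at
$$t=2^{-E-N}.$$
For the same reason, all transition probabilities are nonnegative at this value of $t$.

We obtain a discounted MDP of polynomial encoding length in which every strict comparison between two appeals of a state is preserved. Since there are no ties at times $k<2^{m-1}$, the improvable states and greedy actions at those times are unchanged. By induction, the first $2^{m-1}$ steps of any of its dense runs form a dense run of Example 1. ∎

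*Corollary 1:* Take the MDPs of Theorem 3 with $c=1/2$. For any fixed $\alpha>0$ and all large $m$, every rule that makes all but one of the greedy switches at each step, or at least a fraction $\alpha$ of them, takes at least $2^{m-1}$ steps. The rule that makes a uniformly random nonempty subset of them does so with probability at least $1-2^me^{-m^3/8}$.

*Proof:* If there are $i\ge m^3$ improvable states and $m$ is large, then $i-1$ and $\alpha i$ are at least $\sqrt i$. By Hoeffding's inequality, a random nonempty subset has fewer than $\sqrt i\le i/4$ elements with probability at most $e^{-i/8}$. Apply Theorem 3 step by step, with a union bound in the random case. ∎

## VI. Conclusions and perspectives

The fragility observed in [8] is a feature of that particular example. On Example 1, a scheduler that knows the whole future and may discard all but a polynomially small fraction of the switches still cannot finish quickly. In particular, a polynomial veto rule for general MDPs, in the spirit of [13], would have to make fewer than $i^c$ of its $i$ greedy switches at some steps, for every $c>0$.

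Our bound is exponential in a small power of the size of the MDP, and we have not tried to optimize this power. We do not know whether a bound $2^{\Omega(N)}$ holds when a constant fraction of the switches must be made. The construction also relies on random transitions, on many actions per state, and on switched states taking a greedy action. It would be interesting to know whether any of these three features can be removed.

## References

[1] M. Christ and M. Yannakakis. The Smoothed Complexity of Policy Iteration for Markov Decision Processes. *Proceedings of STOC*, 2023. arXiv:2212.00083.

[2] Y. Disser, G. Loho, M. Maat, and N. Mosis. Lower Bounds for Ranking-Based Pivot Rules. *Proceedings of STACS*, 2026. arXiv:2512.16684.

[3] Y. Disser and N. Mosis. A Unified Worst Case for Classical Simplex and Policy Iteration Pivot Rules. *Proceedings of ISAAC*, 2023. arXiv:2309.14034.

[4] J. Fearnley. Exponential Lower Bounds for Policy Iteration. *Proceedings of ICALP*, 2010. arXiv:1003.3418.

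[5] J. Fearnley and R. Savani. The Complexity of the Simplex Method. *Proceedings of STOC*, 2015. arXiv:1404.0605.

[6] O. Friedmann. An Exponential Lower Bound for the Parity Game Strategy Improvement Algorithm as We Know It. *Proceedings of LICS*, 2009.

[7] O. Friedmann. *Exponential Lower Bounds for Solving Infinitary Payoff Games and Linear Programs*. PhD thesis, LMU Munich, 2011.

[8] R. Hollanders, J.-C. Delvenne, and R. M. Jungers. The Complexity of Policy Iteration is Exponential for Discounted Markov Decision Processes. *Proceedings of the 51st IEEE Conference on Decision and Control*, 2012.

[9] A. Israeli and M. Li. Bounded Time-Stamps. *Distributed Computing*, 6, 1993.

[10] Y. Mansour and S. Singh. On the Complexity of Policy Iteration. *Proceedings of UAI*, 1999.

[11] E. F. Moore and C. E. Shannon. Reliable Circuits Using Less Reliable Relays. *Journal of the Franklin Institute*, 262, 1956.

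[12] M. L. Puterman. *Markov Decision Processes*. John Wiley & Sons, 1994.

[13] X. Qiao, J. Xu, X. Wang, and T. Yao. Strongly Polynomial Multi-Switch Policy Iteration via Cycle Gating. arXiv:2612.19503, 2026.

[14] Y. Ye. The Simplex and Policy-Iteration Methods are Strongly Polynomial for the Markov Decision Problem with a Fixed Discount Rate. *Mathematics of Operations Research*, 36(4), 2011.

[15] H. Zhong and Y. Ye. Policy Iteration Is Not Polynomial for Deterministic Markov Decision Processes: The Price of Algorithmic Anarchy. arXiv:2609.40147, 2026.
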